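# The Exact Computational Power of State-Space Models and Mamba: $\mathsf{TC}^0$, the Counting Hierarchy, and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

Mamba and Transformers at polynomial precision both lie in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$, and this shared upper bound has been read as evidence that they are equally powerful. We determine what the Mamba equations themselves compute. We consider one fixed causal network with complex diagonal state matrices, evaluated exactly, with no positional encoding, padding, or chain of thought. Call a block *expanding* if it has an eigenvalue with positive real part. Networks with one expanding block recognize exactly uniform $\mathsf{TC}^0$, and polynomial precision suffices to run them. Networks with two recognize exactly the counting hierarchy. Networks with arbitrarily many recognize exactly the elementary languages. Hence exact Mamba is unconditionally more expressive than exact softmax Transformers, when both must decide with a margin. Expansion and complex eigenvalues are both necessary: without either one, no network solves the indexing problem.

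## 1 Introduction

Recurrent networks carry a state of fixed dimension from token to token, which makes inference cheap and training sequential. Transformers train in parallel, at a cost quadratic in the input length. State-space models (SSMs) such as S4 [GGR22] and Mamba [GD23] use linear recurrences to obtain the advantages of both. A basic question is whether their state also makes them more expressive than Transformers.

Circuit complexity has suggested that it does not. Merrill, Petty, and Sabharwal [MPS24] placed log-precision SSMs in $\mathsf{L}$-uniform $\mathsf{TC}^0$. Chen, Li, Liang, Shi, and Song [CLL+24] gave a $\mathsf{DLOGTIME}$-uniform bound at polynomial precision, matching Chiang's bound for Transformers [Chi25]. They concluded that the two architectures have the same capabilities.

**Table 1.** Complexity of constant-depth sequence models. Unless marked otherwise, $\mathsf{TC}^0$ is $\mathsf{DLOGTIME}$-uniform. Exact models must decide with a margin.

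| Reference | Model | Arithmetic | Complexity |
|---|---|---|---|
| [MPS24] | SSM, Mamba | $O(\log n)$ bits | $\subseteq\mathsf L$-uniform $\mathsf{TC}^0$ |
| [CLL+24] | SSM, Mamba | $\mathrm{poly}(n)$ bits | $\subseteq\mathsf{TC}^0$ |
| [Chi25] | Softmax Transformer | exact | $\subseteq\mathsf{TC}^0$ |
| Theorem 5.1 | Mamba, no expanding block | exact | $\subsetneq\mathsf{TC}^0$ |
| Theorem 4.5 | Mamba, one expanding block | exact | $=\mathsf{TC}^0$ |
| Theorem 4.6 | Mamba, two expanding blocks | exact | $=\mathsf{CH}$ |
| Theorem 4.7 | Mamba, unrestricted | exact | $=\mathsf{ELEMENTARY}$ |

Two gaps remain. First, a common upper bound does not show that either model can simulate the other. A fixed Mamba network performs only $O(n)$ arithmetic operations, so it is unclear whether it can match circuits of size $n^{100}$. Second, Chiang's bound also holds for Transformers over the real numbers, whereas the Mamba bounds restrict the precision. This leads to the question:

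*Which languages does a fixed Mamba network recognize when its equations are evaluated as written?*

We answer it for complex diagonal state matrices. Complex eigenvalues appear in S4, as an option in [GD23], and in Mamba-3 [LLC+26]. As in [CLL+24], we use no normalization layers and impose no stability constraint in the definition. Our contributions are as follows.

- One expanding block gives exactly $\mathsf{TC}^0$ (Theorem 4.5). This is a converse to the bound of [CLL+24], once complex eigenvalues are allowed.
- Two expanding blocks give exactly the counting hierarchy $\mathsf{CH}$, which contains $\mathsf{NP}$ and $\mathsf{PP}$ (Theorem 4.6).
- Arbitrarily many give exactly $\mathsf{ELEMENTARY}$ (Theorem 4.7).
- Networks with no expanding block, and networks with real eigenvalues, miss a language in $\mathsf{AC}^0$ (Theorem 5.1).

No complexity assumption is used, and no construction exploits rounding. These results concern the mathematical model. Going beyond $\mathsf{TC}^0$ takes superpolynomial precision, so there is no conflict with [CLL+24]. The usual choice of real negative eigenvalues falls under Theorem 5.1.

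**Roadmap.** Section 2 reviews related work, and Section 3 defines the model. Section 4 proves the three characterizations. Section 5 gives the hardness result, and Section 6 concludes. The component lemmas are proved in the appendix.

## 2 Related Work

**Complexity and Neural Networks.** Transformers with polynomially many padding tokens capture $\mathsf{TC}^0$ [MS25, SMCS26]. The latter paper notes that, without padding, the limited number of operations makes such equivalences appear unlikely. Siegelmann and Sontag [SS95] store strings in real numbers to simulate Turing machines, using nonlinear feedback and additional time steps. Our networks have neither.

**Limits of State-Space Models.** Finite-precision SSMs have been studied through regular languages, temporal logic, and groups [SVH24, ANL26, SKRC26]. Their power depends on the arithmetic [NCB26]. Merrill et al. [MJL+26] bound linear recurrent networks over the rationals, with exponentials approximated to polynomially many bits. We know of no earlier characterization of fixed SSMs in exact arithmetic by standard complexity classes.

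**Arithmetic on Long Numbers.** Reading a coefficient from the digits of a large integer goes back at least to Robinson [Rob52]. The closest technique to ours is Volkov's simulation of majority logic on packed integers [Vol16]. It uses bitwise AND and integer division, which Mamba does not provide. We replace the bitwise operation with a convexity argument of the kind used by Behrend [Beh46]. Theorem 4.7 relies on Mazzanti's basis for the elementary functions [Maz02]. It has a continuous-time relative in [CMC02], where linear differential equations may be integrated over unbounded intervals. The power of a sine in fixed-size networks is also known from approximation theory [Yar21].

## 3 Preliminaries

Section 3.1 recalls the complexity classes, Section 3.2 defines Mamba, and Section 3.3 introduces the quantities that our networks compute.

**Notation.** Inputs are nonempty words $w$ of length $n$ over a finite alphabet $\Sigma$. We write $[n]=\{1,\dots,n\}$, $\mathbf 1[\cdot]$ for an indicator, and $\mathbf i=\sqrt{-1}$. Let $\sigma(x)=1/(1+e^{-x})$, $\mathsf{SiLU}(x)=x\sigma(x)$, and $\mathsf{sp}(x)=\ln(1+e^x)$. Then
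$$\mathsf{SiLU}(x)-\mathsf{SiLU}(-x)=x=\mathsf{sp}(x)-\mathsf{sp}(-x).\tag{1}$$
Let $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{j+1}(x)=2^{\mathrm{tow}_j(x)}$. Fix an injection $\mathrm{code}:\Sigma\to[2^\omega-1]$. It gives an injective encoding of words,
$$\nu(w)=\sum_{t\le n}\mathrm{code}(w_t)\,2^{\omega(t-1)}.$$
We write $T$ for the largest power of two that is at most $n$.

### 3.1 Circuit Complexity

Throughout, $\mathsf{AC}^0$, $\mathsf{TC}^0$, and $\mathsf{NC}^1$ are $\mathsf{DLOGTIME}$-uniform. The counting hierarchy is $\mathsf{CH}=\mathsf{PP}\cup\mathsf{PP}^{\mathsf{PP}}\cup\cdots$. The class $\mathsf{ELEMENTARY}$ consists of the languages decidable in time $\mathrm{tow}_j(n)$ for some $j$.

**Fact 3.1** ([BIS90, Imm99]). A language is in $\mathsf{TC}^0$ if and only if it is defined by a first-order sentence with majority quantifiers. Variables range over positions, numbered from $0$. The atomic formulas are letter predicates, $i=j$, $i+j=l$, and $ij=l$.

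**Fact 3.2** ([PS88, All99]). A language $\mathcal L$ is in $\mathsf{CH}$ if and only if, for some polynomial $p$, padding each $w\in\mathcal L$ with $2^{p(|w|)}$ blanks gives a language in $\mathsf{TC}^0$. Moreover, $\mathsf{TC}^0\ne\mathsf{CH}$.

**Fact 3.3** ([Rit63, Maz02]). Every function on the natural numbers that is computable in elementary time is a composition of constants, projections, $x+y$, $\max(x-y,0)$, $xy$, $\lfloor x/y\rfloor$, and $2^x$. Here $\lfloor x/0\rfloor=0$.

### 3.2 Mamba Blocks

We use the residual block of [GD23], with selection computed token by token, so that one set of weights applies to every length.

**Definition 3.4** (Mamba block). Let $\beta_A(\Delta)=(e^{A\Delta}-1)/A$, with $\beta_0(\Delta)=\Delta$. Given real vectors $x_1,\dots,x_n$, with $x_t=0$ for $t\le0$, a block sets $h_0=0$ and computes
$$
\begin{aligned}
u_t&=\mathsf{SiLU}\Big(b+\sum_{j=0}^{J}\mathrm{diag}(\kappa_j)Wx_{t-j}\Big),\\
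\Delta_t&=\mathsf{sp}(s_\Delta(u_t)),\qquad B_t=s_B(u_t),\qquad C_t=s_C(u_t),\\
h_{t,j,l}&=e^{A_{j,l}\Delta_{t,j}}\,h_{t-1,j,l}+\beta_{A_{j,l}}(\Delta_{t,j})\,B_{t,l}\,u_{t,j},\\
y_{t,j}&=\mathrm{Re}\sum_l C_{t,l}h_{t,j,l}+\delta_ju_{t,j}.
\end{aligned}
$$
Its output is $x_t+W_o\big(y_t\odot\mathsf{SiLU}(W_gx_t+b_g)\big)$. The maps $s_\Delta,s_B,s_C$ are affine. The eigenvalues $A_{j,l}$ and the maps $s_B,s_C$ may be complex, and all other weights are real. The block is *expanding* if some $\mathrm{Re}\,A_{j,l}>0$.

**Definition 3.5** (Mamba). A network consists of a token embedding, finitely many blocks, and an affine readout at the last position. All weights have real and imaginary parts in $\mathbb Q(\pi)$ and are independent of $n$. The network *recognizes* $\mathcal L$ if its output is at least $1$ on $\mathcal L$ and at most $-1$ elsewhere.

We write $\mathsf{Mamba}_k$ for the languages recognized with at most $k$ expanding blocks, and $\mathsf{Mamba}_\infty$ for their union.

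### 3.3 Signals and Approximation

A *signal* is a function $f:\Sigma^+\to\mathbb R$. When the word is understood, $f_t$ is its value on the prefix of length $t$, with $f=f_n$ and $f_0=0$.

**Definition 3.6** (Exact signals). The class $\mathcal S_0$ is generated from the constants in $\mathbb Q(\pi)$ and the indicators $\mathbf 1[w_n=a]$ by

- the pointwise operations $f+g$, $fg$, $\mathsf{sp}(f)$, and $\sin f$;
- the shift $f_{n-1}$ and the prefix sum $\sum_{t\le n}f_t$;
- the gated average $h_t=\sigma(-f_t)h_{t-1}+\sigma(f_t)g_t$.

The class $\mathcal S_{k+1}$ is generated by the same operations from $\mathcal S_k\cup\{e^f:f\in\mathcal S_k\}$. Let $\mathcal S_\infty=\bigcup_k\mathcal S_k$.

For example, $n$ and $\ln2=\mathsf{sp}(0)$ are in $\mathcal S_0$, and $\nu\in\mathcal S_1$. By induction, signals in $\mathcal S_k$ are bounded by $\mathrm{tow}_k(\mathrm{poly}(n))$. Lemma A.1 computes them exactly with $k$ expanding blocks.

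The remaining definitions depend on a level $k\in\{1,2,\dots,\infty\}$. Statements about them are required to hold only for all sufficiently long words.

**Definition 3.7** (Approximable signals). A *scale* is a function $Q(n)=\mathrm{tow}_{k-1}(cn^c)$, where $c$ is a positive integer. For $k=\infty$, any finite height is allowed. A signal $f$ is *approximable* if for every scale $P$ there is $g\in\mathcal S_k$ with $|f-g|\le2^{-P}$. A *small integer* is an integer-valued approximable signal whose absolute value is at most some scale.

A scale without an argument is evaluated at $n$. Sums and products of scales, and $Q(4n)$, are bounded by scales. Both $Q$ and $e^Q$ are in $\mathcal S_k$. Every approximable signal is bounded by $2^Q$ for some scale $Q$.

**Definition 3.8** (Evaluable polynomials). Let $F(X_1,\dots,X_r)$ be an integer Laurent polynomial that depends on the word, with $r\ge0$ fixed. Suppose that, for some scale $Q$, its exponents lie in $[-Q,Q]$ and the absolute values of its coefficients sum to at most $2^Q$. We call $F$ *evaluable* if there is a positive approximable integer $\gamma$, its *multiplier*, such that
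$$\gamma\,F(2^{\lambda_1},\dots,2^{\lambda_r})$$
is approximable for all small integers $\lambda_1,\dots,\lambda_r$.

## 4 Complexity of SSM and Mamba

Section 4.1 proves the upper bounds. Section 4.2 evaluates majority logic with a constant number of polynomial operations. Sections 4.3–4.5 prove the characterizations, and Section 4.6 compares Mamba with Transformers.

### 4.1 Circuit Complexity Bounds for Mamba

We unroll the recurrence as in [MPS24] and control the errors as in [Chi25].

**Lemma 4.1** (Upper bounds). $\mathsf{Mamba}_1\subseteq\mathsf{TC}^0$, $\mathsf{Mamba}_2\subseteq\mathsf{CH}$, and $\mathsf{Mamba}_\infty\subseteq\mathsf{ELEMENTARY}$.

*Proof.* Each state coordinate equals
$$h_t=\sum_{s\le t}\exp\Big(A\sum_{s<r\le t}\Delta_r\Big)\beta_A(\Delta_s)B_su_s.$$
So a network is a circuit of constant depth and polynomial size. Its gates are sums, binary products, real parts, $\exp$, $\mathsf{sp}$, and $\mathsf{SiLU}$.

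Suppose that the inputs of a block are bounded by $V\ge n+1$. Since $\Delta_t\ge0$, all its values are bounded by $V^{O(1)}$ if it is not expanding, and by $2^{V^{O(1)}}$ otherwise. With at most $k$ expanding blocks, where $k\ge1$, every value is therefore at most $2^Q$ in modulus for some scale $Q$ of level $k$.

Each gate is $2^{O(Q)}$-Lipschitz within distance $1$ of its true arguments. Thus, for a suitable constant $c$, approximating every weight and gate within $2^{-cQ}$ changes the output by less than $1$.

Given $Q$ in unary, these approximations are in $\mathsf{TC}^0$:

- Iterated sums and products, division, logarithms, and $\pi$ are covered by [HAB02, Jeř23].
- For $\exp z$, return $0$ if $\mathrm{Re}\,z<-cQ$. Otherwise reduce $\mathrm{Im}\,z$ modulo $2\pi$ and sum $O(Q)$ Taylor terms.
- For $\mathsf{sp}(x)$ and $\mathsf{SiLU}(x)$, return $\max(x,0)$ if $|x|>2cQ$. Otherwise use the preceding operations.

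For $k=1$, the scale $Q$ is a polynomial. For $k=2$ it is $2^{\mathrm{poly}(n)}$, and Fact 3.2 applies. For every $k$, time $\mathrm{poly}(Q)$ suffices. ∎

In particular, a network that recognizes a language with one expanding block gives the same answers when evaluated with sufficiently many $\mathrm{poly}(n)$ bits.

### 4.2 Computing Majority Logic

We store the whole truth table of a formula as the coefficients of one polynomial. The difficulty is to apply a nonlinear function to all coefficients at once. For this we place the exponents in convex position.

**Definition 4.2** (Grids and arrays). A *grid* is a set $E$ of nonnegative integers, depending on the word, whose size $N\ge n$ is approximable and which has the following properties.

1. The polynomial $P_E(X)=\sum_{e\in E}X^e$ is evaluable.
2. If $1\le m\le N$ and $e_1+\dots+e_m=me$ with $e,e_1,\dots,e_m\in E$, then $e_1=\dots=e_m=e$.
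3. Some positive approximable integer is divisible by every prime up to $N$.

An array $y:E^r\to\mathbb Z$ is *packable* if $F_y=\sum_{e\in E^r}y(e)X_1^{e_1}\cdots X_r^{e_r}$ is evaluable. An integer array $v$ with $|v|\le N^{O(1)}$ is *representable* if, for every constant $b$, there are a packable $y$ and a positive evaluable integer $S$ with $|y/S-v|\le N^{-b}$ in every entry.

**Lemma 4.3** (Array operations). On a grid, the rank $\rho(e)=|\{e'\in E:e'<e\}|$ is representable. So is every constant array given by an approximable integer bounded by $N^{O(1)}$. Representable arrays are closed under entrywise sums and products, adding an unused index, summing over an index, and the zero test $v\mapsto\mathbf 1[v=0]$.

*Proof.* We first treat packable arrays, using Lemma A.4. Adding arrays adds their polynomials. Adding an index multiplies by $P_E(X_l)$, and summing over an index sets $X_l=1$. For a scale $Q>\max E$, the constant term in $Y$ of
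$$P_E(XY)\,P_E(Y^{-1})\sum_{0\le s<Q}Y^{-s}$$
is $\sum_e(\rho(e)+1)X^e$. Hence $\rho$ is packable.

Let $y,z$ be packable and let $m\in\{1,N\}$. By property 3 and Lemma A.4(d), the polynomial
$$F_y(Y_1,\dots,Y_r)^m\cdot F_z(X_1Y_1^{-m},\dots,X_rY_r^{-m})$$
is evaluable. A term of its expansion chooses $e^{(1)},\dots,e^{(m)}\in E^r$ from the first factor and $e\in E^r$ from the second. It is constant in $Y_1,\dots,Y_r$ exactly when $\sum_a e^{(a)}=me$. By property 2, applied in each coordinate, this forces $e^{(a)}=e$ for all $a$. The constant term is therefore $F_{zy^m}$. So packable arrays are closed under entrywise products and $N$-th powers.

For representable arrays, sums and products follow by using a common denominator. These operations, and summation over an index, increase errors by a factor of at most $N^{O(1)}$.

For the zero test, fix an integer $a$ with $|v|+1\le N^a$, and take $y,S$ with error $N^{-b}$, where $b\ge1$. Put $m=N^{2a+1}$ and
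$$y'=(N^{2a}S^2-y^2)^m,\qquad S'=(N^{2a}S^2)^m.$$
Taking $N$-th powers $2a+1$ times shows that $y'$ is packable and $S'$ is evaluable. Their ratio is $(1-(y/S)^2N^{-2a})^m\in[0,1]$. Where $v=0$, it is at least $1-N^{1-2b}$. Where $v\ne0$, we have $|y/S|\ge1/2$, so it is at most $e^{-N/4}$. ∎

**Lemma 4.4** (Majority logic). Let $E$ be a grid at level $k$. Let $x(w)$ be a word of length $N$, with positions identified with the elements of $E$ in increasing order. Suppose that its letter predicates are representable. Then for every $\mathcal K\in\mathsf{TC}^0$, the language $\{w:x(w)\in\mathcal K\}$ is in $\mathsf{Mamba}_k$, as is every language differing from it on finitely many words.

*Proof.* Take a sentence for $\mathcal K$ from Fact 3.1. By induction and Lemma 4.3, the truth table of each subformula is representable:

- Arithmetic atoms are zero tests of polynomials in the ranks.
- Negation and conjunction are $1-v$ and $vv'$.
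- Let $q$ be the sum of a truth table over the quantified index. The existential quantifier is $1-\mathbf 1[q=0]$. The majority quantifier is $\sum_{e\in E}\mathbf 1[2q-N-1-\rho(e)=0]$.

For the sentence itself, we obtain evaluable integers $y$ and $S>0$ with $y/S$ within $1/4$ of its truth value. Multiplying $2y-S$ by its multiplier gives a nonzero approximable integer with the correct sign. Apply Lemma A.2(d). ∎

### 4.3 One Expanding Block Gives $\mathsf{TC}^0$

A causal network does not know $n$ while it reads the early tokens, so it cannot place them on a suitable grid when they arrive. Lemma A.6 overcomes this by letting later positions retrieve the early tokens and enter them again.

**Theorem 4.5.** $\mathsf{Mamba}_1=\mathsf{TC}^0$.

*Proof.* By Lemma 4.1, it remains to construct the networks. Work at level $1$. Let
$$\varphi(i)=i+4T^2i^2,\qquad E=\{\varphi(i):i\in[n]\},\qquad N=n.$$
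We check that $E$ is a grid.

- For $a\in\Sigma$, let $F_a(X)=\sum_{i\le n}\mathbf 1[w_i=a]X^{\varphi(i)}$. By Lemma A.6, $F_a(2^{K(T)})$ is approximable for every scale $K$. By Lemma A.4(c), each $F_a$ is evaluable, and so is $P_E=\sum_aF_a$.
- Suppose that $\sum_{j=1}^m\varphi(i_j)=m\varphi(i)$ with $m\le n$. Both $\sum_ji_j$ and $mi$ are less than $4T^2$. Hence $\sum_ji_j=mi$ and $\sum_ji_j^2=mi^2$, which give $\sum_j(i_j-i)^2=0$.
- Property 3 is Lemma A.7.

The polynomials $F_a$ show that the letter predicates of $w$ are packable. Apply Lemma 4.4 with $x(w)=w$. ∎

### 4.4 Two Expanding Blocks Give $\mathsf{CH}$

At level $2$, the $n$ available positions can generate a grid of size $2^{n^c}$ for any constant $c$.

**Theorem 4.6.** $\mathsf{Mamba}_2=\mathsf{CH}$.

*Proof.* Lemma 4.1 gives one inclusion. For the other, let $\mathcal L\in\mathsf{CH}$ and take $p$ from Fact 3.2. Let $\mathcal K$ contain the binary words that, for some $w\in\mathcal L$, have length at least $2^{p(|w|)}$ and have their only $1$ at position $\nu(w)$. Then $\mathcal K\in\mathsf{TC}^0$: a circuit reads $w$ from the binary digits of that position and tests the padded word.

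Work at level $2$. Choose a constant $s$ such that $L=T^s2^{-s(s+1)/2}\ge p(n)+\omega n$ for large $n$, and let $R=2^{2T^s}$. By Lemma A.9,
$$\prod_{0\le j<L}\big(1+X^{R^{2j}}+X^{R^{2j+1}}\big)$$
is evaluable. It equals $P_E$ for a set $E$ of $N=3^L$ integers whose base-$R$ digits are all $0$ or $1$. We check the other conditions for a grid.

- The size $N=\exp(L\cdot\mathsf{sp}(\ln2))$ is approximable.
- Since $N<R$, adding $m\le N$ elements of $E$ causes no carries. Comparing digits proves property 2.
- Property 3 is Lemma A.10.

Let $x(w)\in\{0,1\}^N$ have its only $1$ at position $\nu(w)<N$. Its letter predicate $\mathbf 1[\rho(e)-\nu=0]$ is representable by Lemma 4.3. For long words, $x(w)\in\mathcal K$ if and only if $w\in\mathcal L$. Apply Lemma 4.4. ∎

### 4.5 Unrestricted Mamba Gives $\mathsf{ELEMENTARY}$

**Theorem 4.7.** $\mathsf{Mamba}_\infty=\mathsf{ELEMENTARY}$.

*Proof.* Lemma 4.1 gives one inclusion. Work at level $\infty$, where every approximable integer is small. Let $x,y$ be approximable natural numbers. By Lemma A.2, so are $x+y$, $xy$, $2^x$, and
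$$\max(x-y,0)=(x-y)\,\mathbf 1[x-y+\tfrac12>0].$$
For $y\ge1$, the quotient $\lfloor x/y\rfloor$ is the coefficient of $X^x$ in
$$\Big(\sum_{1\le j\le x}X^{jy}\Big)\Big(\sum_{0\le s\le x}X^s\Big).$$
By Lemma A.4(a), (b), and (e), this coefficient is evaluable with multiplier $1$, and hence approximable. Multiplying it by $\mathbf 1[y>1/2]$ handles $y=0$.

Let $\mathcal L\in\mathsf{ELEMENTARY}$. By Fact 3.3, the indicator $\mathbf 1[w\in\mathcal L]$ is obtained from $\nu$ by finitely many of these operations. Apply Lemma A.2(d) to $2\cdot\mathbf 1[w\in\mathcal L]-1$. ∎

### 4.6 Comparison with Transformers

Chiang [Chi25, Corollary 16] shows that every language recognized by an exact softmax Transformer with margin $2^{-\mathrm{poly}(n)}$ is in $\mathsf{TC}^0$.

**Corollary 4.8.**

1. Every language recognized by such a Transformer is in $\mathsf{Mamba}_1$.
2. Some language in $\mathsf{Mamba}_2$ is recognized by no such Transformer.
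3. The Boolean formula value problem is in $\mathsf{Mamba}_2$. It is in $\mathsf{Mamba}_1$ if and only if $\mathsf{TC}^0=\mathsf{NC}^1$.

*Proof.* Combine Theorems 4.5 and 4.6 with $\mathsf{TC}^0\subsetneq\mathsf{CH}$ and the $\mathsf{NC}^1$-completeness of the Boolean formula value problem [Bus87]. ∎

## 5 Hardness

Our constructions use an expanding eigenvalue to produce large numbers and an imaginary eigenvalue to reduce them modulo $1$. Neither can be dropped. Consider the $\mathsf{AC}^0$ language
$$\mathsf{Index}=\{x\#a:\ell\ge1,\ x\in\{0,1\}^{2^\ell},\ a\in\{0,1\}^\ell,\ x_a=1\}.$$
It is known to be hard for small recurrent models at bounded precision [BHBK24]. At infinite precision we use VC dimension, as Kozachinskiy [Koz24] does for one-layer Transformers.

**Theorem 5.1.** Every network recognizing $\mathsf{Index}$ has an expanding block and a nonreal eigenvalue. In particular, $\mathsf{Mamba}_0\subsetneq\mathsf{TC}^0$.

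*Proof sketch.* After reading $x\#$, the network holds a constant number of reals. It then answers any of $2^\ell$ queries with $O(\ell)$ operations. Without sines of very large arguments, such a computation has VC dimension $\mathrm{poly}(\ell)$. Appendix B gives the full proof. ∎

## 6 Conclusion

The exact Mamba equations with complex eigenvalues give the hierarchy
$$\mathsf{Mamba}_0\subsetneq\mathsf{Mamba}_1=\mathsf{TC}^0\subsetneq\mathsf{Mamba}_2=\mathsf{CH}\subsetneq\mathsf{Mamba}_\infty=\mathsf{ELEMENTARY}.$$
The $\mathsf{TC}^0$ bound is attained by fixed causal networks that need only polynomial precision. Unlike the bound for Transformers, it fails when the precision restriction is removed. We leave open the exact description of $\mathsf{Mamba}_0$ and of the individual levels $k\ge3$.

# Appendix

**Roadmap.** Appendix A proves the components used in Section 4, and does not depend on that section. Appendix B proves Theorem 5.1.

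## A Complexity of SSM and Mamba

Sections A.1–A.3 develop exact operations, approximation, and polynomial arithmetic. Section A.4 shows how to read the input without knowing its length. Section A.5 constructs the long products needed at level $2$.

### A.1 Computing Exact Signals

**Lemma A.1.** For finite $k$, any finitely many signals in $\mathcal S_k$ can be written exactly into the residual stream of a network with at most $k$ expanding blocks.

*Proof.* The embedding supplies the constants, the letter indicators, and a zero coordinate for each intermediate result.

Suppose that $v,z,g$ are linear combinations of available coordinates, and fix $A$. One block can write $g_t\,\mathrm{Re}\,h_t$ into a fresh coordinate, where
$$h_t=e^{A\,\mathsf{sp}(z_t)}h_{t-1}+\beta_A(\mathsf{sp}(z_t))\,v_t.\tag{2}$$
To do so, use one state per channel, with $B=C=1$ and $\delta=0$. Two channels carry $\mathsf{SiLU}(\pm z)$, so that $s_\Delta$ recovers $z$ by (1). Four more have inputs $\mathsf{SiLU}(\pm v)$ and gates $\mathsf{SiLU}(\pm g)$. The output projection adds these four, each weighted by the product of its two signs. The claim follows from (1) and the linearity of (2) in $v$. Several instances can share one block.

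Taking $C=0$ and $\delta=1$ instead gives the product $g_tv_t$. Moving the convolution tap by one position gives the shift. Taking $A=-1$ in (2) gives the gated average.

Now take $v=g=1$, and put $H_t=\sum_{s\le t}\mathsf{sp}(z_s)$. By induction, $h_t=\beta_A(H_t)$. Thus:

- $A=0$ gives $H$. Its successive differences give $\mathsf{sp}(z)$. Subtracting the result for $-z$ gives the prefix sums of $z$, by (1).
- $A=\pm1$ gives $e^{\pm H}=1\pm h$.
- $A=\mathbf i$ gives $\sin H$. Also, $A=\mathbf i/2$ gives $2\sin(H/2)$, and hence $\cos H$.

Given $f$, let $H^\pm$ be these sums for $z_t=\pm(f_t-f_{t-1})$. By (1), $f=H^+-H^-$. Therefore
$$e^f=e^{H^+}e^{-H^-},\qquad \sin f=\sin H^+\cos H^--\cos H^+\sin H^-.$$
Only $e^{H^+}$ needs an expanding block. All exponentials needed to pass from $\mathcal S_j$ to $\mathcal S_{j+1}$ can share one such block, so induction on $k$ finishes the proof. ∎

### A.2 Computing Approximable Signals

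If, for every scale $P$, a signal is within $2^{-P}$ of some approximable signal, then it is itself approximable. We use this without further mention.

**Lemma A.2** (Basic operations). Let $f,g$ be approximable, and let $Q$ be a scale.

(a) The signals $f+g$, $fg$, $\mathsf{sp}(f)$, and $\sin f$ are approximable.

(b) If $f\le Q$, then $e^f$ is approximable.

(c) If $|f|\ge2^{-Q}$, then $\mathbf 1[f>0]$ is approximable.

(d) Suppose that, on long words, $f$ is a nonzero integer that is positive exactly on $\mathcal L$. Then $\mathcal L\in\mathsf{Mamba}_k$.

*Proof.* (a) These operations increase errors by at most $2^{Q'}$ for a fixed scale $Q'$.

(b) For any scale $P$, the signal $e^P\mathsf{sp}(f-P)$ is approximable. It differs from $e^f$ by at most $e^{2Q-P}$, since $|\ln(1+x)-x|\le x^2$ for $x\ge0$.

(c) Put $x=2^{Q+P}f$. Then $\mathsf{sp}(x+1)-\mathsf{sp}(x)$ is within $e^{1-|x|}\le e^{1-2^P}$ of the indicator.

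(d) Approximating $4f$ gives $g\in\mathcal S_k$ that has the correct sign and satisfies $|g|\ge2$ on all words of length at least some $n_0$. For each shorter word $u$, add to $g$ the term
$$\pm\,\mathsf{sp}\big(c\,(1-2(\nu-\nu(u))^2)\big),$$
with positive sign exactly when $u\in\mathcal L$. Its magnitude is at least $c$ on $u$ and at most $e^{-c}$ on every other word. A large integer $c$ gives margin $1$ everywhere. Apply Lemma A.1. ∎

**Lemma A.3** (Reading a fractional part). Let $c$ be a signal with $|c|\le2^Q$ for a scale $Q$. Suppose that for every scale $P$ there are approximable signals $\Lambda\ge2^P$ and $U$ with
$$\mathrm{dist}(U-c/\Lambda,\mathbb Z)\le2^Q/\Lambda^2.$$
Then $c$ is approximable.

*Proof.* The function $\psi(x)=\sin(2\pi x)/(2\pi)$ is $1$-periodic and $1$-Lipschitz, and $|\psi(x)-x|\le7|x|^3$. Hence the approximable signal $\Lambda\psi(U)$ satisfies
$$|\Lambda\psi(U)-c|\le2^Q/\Lambda+7\cdot2^{3Q}/\Lambda^2.$$
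Take $P$ large. ∎

### A.3 Computing with Polynomials

**Lemma A.4** (Polynomial operations).

(a) Approximable integers, and monomials with small-integer exponents, are evaluable with multiplier $1$. Sums and products of evaluable polynomials are evaluable, with the product of the multipliers. Substituting such monomials for variables preserves evaluability and the multiplier.

(b) If $F$ is evaluable and $\theta$ is a small integer, then the coefficient of $Y^\theta$ in $F$ is evaluable with the same multiplier. Here $Y$ is any variable of $F$.

(c) Let $F\in\mathbb Z[X]$ satisfy the size bounds of Definition 3.8, and let $\gamma$ be a positive approximable integer. Suppose that, for every scale $P$, the signal $\gamma F(2^K)$ is approximable for some small integer $K\ge P$. Then $F(-X)$ and $F(X)$ are evaluable with multiplier $\gamma$.

(d) Let $m\ge1$ be a small integer, and let $D$ be a positive approximable integer divisible by all primes up to $m$. If $F$ is evaluable with multiplier $\gamma$, then $F^m$ is evaluable with multiplier $(D\gamma)^m/m!$.

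(e) For every small integer $m\ge0$, the polynomial $\sum_{0\le j<m}X^j$ is evaluable with multiplier $1$.

*Proof.* All these operations preserve the size bounds, and (a) follows from Lemma A.2.

(b) Multiplying by $Y^{-\theta}$, we may assume $\theta=0$. Substitute fixed powers $2^{\lambda_j}$ for the other variables. For a large scale $Q$, the polynomial $2^Q\gamma F=\sum_ec_eY^e$ then has integer coefficients. For $\Lambda=2^P$, the signal $U=\sum_ec_e\Lambda^{e-1}$ is approximable. Its terms with $e\ge1$ are integers, so
$$\mathrm{dist}(U-c_0/\Lambda,\mathbb Z)\le\Lambda^{-2}\sum_e|c_e|.$$
The coefficients do not depend on $P$. By Lemma A.3, $c_0$ is approximable, and so is $2^{-Q}c_0$.

(c) Fix a small integer $\lambda$ and a scale $Q\ge|\lambda|\deg F$. For large $K$, put $\Lambda=2^{K-\lambda}+1$. For $0\le e\le\deg F$,
$$2^{Q+Ke}=2^{Q+\lambda e}(2^{K-\lambda})^e\equiv(-1)^e2^{Q+\lambda e}\pmod\Lambda.$$
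So $2^Q\gamma F(2^K)$ is congruent modulo $\Lambda$ to the integer $c=2^Q\gamma F(-2^\lambda)$, which does not depend on $K$. Also, $1/\Lambda=\exp(-\mathsf{sp}((K-\lambda)\ln2))$ is approximable. Lemma A.3 with $U=2^Q\gamma F(2^K)/\Lambda$ shows that $c$ is approximable. Thus $F(-X)$ is evaluable. Applying the same argument to $F(-X)$ gives $F(X)$.

(d) For $j\le m$, we have $j!\mid D^j$, because every prime factor of $j!$ divides $D$ and occurs in $j!$ at most $j$ times. Let $Z$ be an approximable integer and let $\Lambda=2^P\ge2|DZ|$. Consider the approximable signal
$$U=\Lambda^{m-1}e^{DZ/\Lambda}=\sum_{j\ge0}\frac{(DZ)^j}{j!}\Lambda^{m-1-j}.$$
The terms with $j<m$ are integers. Those with $j>m$ total at most $2|DZ|^{m+1}/\Lambda^2$ in absolute value. By Lemma A.3, $(DZ)^m/m!$ is approximable.

Taking $Z=\gamma$ shows that the proposed multiplier is a positive approximable integer. Then take $Z=2^Q\gamma F(2^{\lambda_1},\dots,2^{\lambda_r})$, with a scale $Q$ large enough to make this an integer, and multiply the result by $2^{-Qm}$.

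(e) For odd $m$, the polynomial $(X^m+1)/(X+1)$ has the approximable value $\exp(\mathsf{sp}(mK\ln2)-\mathsf{sp}(K\ln2))$ at $2^K$. Replace $X$ by $-X$, using (c). For general $m$, let $G$ be the geometric polynomial with $2m+1$ terms, which is now evaluable. The constant term in $Y$ of $G(XY^2)G(Y^{-1})$ is $\sum_{0\le j\le m}X^j$. Subtract $X^m$. ∎

### A.4 Reading the Input

The value of $T$ is constant between consecutive powers of two. Positions in such an interval can therefore agree on common parameters.

**Lemma A.5** (Sums over intervals). The signal $T$ is approximable. If $v$ is approximable, then so are $\sum_{t=T}^nv_t$ and $\sum_{t=T/2}^{T-1}v_t$.

*Proof.* The polynomial $(1+X)^{2n}$ has value $\exp(2n\,\mathsf{sp}(\lambda\ln2))$ at $2^\lambda$. By Lemma A.4(b), $\binom{2n}{n}$ is approximable. The exponent of $2$ in this binomial coefficient is the number of ones in the binary expansion of $n$. Hence
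$$\iota=\sin^2\Big(\frac\pi4\binom{2n}{n}\Big)=\mathbf 1[n\text{ is a power of two}]$$
is approximable. Choose $\tilde\iota\in\mathcal S_k$ within $1/4$ of it.

Let $g\in\mathcal S_k$, with $|g_t|\le2^{Q(n)}$ for $t\le n$. For a scale $K$, form the gated average $h$ of $g$ with control $f_t=2K(t)(2\tilde\iota_t-1)$. Then $f_T\ge K(T)$, and $f_t\le-K(T)$ for $T<t\le n$. Each $h_t$ is a convex combination of $0,g_1,\dots,g_t$. Thus $|h_T-g_T|$, and each later $|h_t-h_{t-1}|$, is at most $2^{Q(n)+1}e^{-K(T)}$. It follows that
$$|h_n-g_T|\le n\,2^{Q(n)+1}e^{-K(T)}.$$
Since $T>n/2$ and $K$ is arbitrary, $g_T$ is approximable. Shifting first gives $g_{T-1}$, and taking $g=n$ gives $T$.

Now approximate $v$ by $g\in\mathcal S_k$ so closely that $|v_t-g_t|\le2^{-P(n)}/n$ for $n/4\le t\le n$. This shows that $v_{T-1}$ is approximable. If $G$ is the prefix sum of $g$, then $G_n-G_{T-1}$ is within $2^{-P}$ of $V=\sum_{t=T}^nv_t$, because all earlier terms cancel exactly. So $V$ is approximable. The second sum in the statement is $V_{T-1}$. ∎

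For a scale $K$, Lemma A.2 now shows that $K(T)$ and $K(2T)$ are small integers. They can be made larger than any given scale, as Lemma A.4(c) requires.

**Lemma A.6** (Sums over the input). Let $G$ be a function such that $G(i,\tau)$ is approximable whenever $i,\tau$ are approximable integers in $[0,2n]$. Then for each $a\in\Sigma$, the following signal is approximable:
$$\sum_{i=1}^n\mathbf 1[w_i=a]\,G(i,T).$$

*Proof.* We first retrieve individual letters. The integer $Z=\sum_{t\le n}\mathbf 1[w_t=a]2^t$ is in $\mathcal S_1$. Let $i\in[0,n]$ be an approximable integer. The signal
$$\sin\big(\pi(Z+\tfrac12)2^{-i}\big)$$
is negative exactly when bit $i$ of $Z$ is $1$. Its absolute value is at least $\sin(\pi2^{-i-1})\ge2^{-n}$. By Lemma A.2(c), $\mathbf 1[w_i=a]$ is approximable, where this indicator is $0$ for $i=0$.

Consequently, the signal
$$v=\mathbf 1[w_n=a]\,G(n,2T)+\mathbf 1[w_{n-T}=a]\,G(n-T,2T)$$
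is approximable. For prefixes of length $t\in[T/2,T-1]$, the largest power of two is $T/2$. Together, the indices $t$ and $t-T/2$ cover $0,\dots,T-1$ once each. Therefore
$$\sum_{t=T/2}^{T-1}v_t=\sum_{i=1}^{T-1}\mathbf 1[w_i=a]\,G(i,T).$$
The remaining terms are the values of the signal $\mathbf 1[w_n=a]G(n,T)$ on the prefixes of lengths $T,\dots,n$. Lemma A.5 handles both parts. ∎

**Lemma A.7** (Small primes). Some positive approximable integer $D$ is divisible by every prime up to $n$.

*Proof.* Let $F(X)=\prod_{j=1}^n(1+2^jX)$. For each scale $K$,
$$F(2^{K(T)})=\exp\sum_{j=1}^n\mathsf{sp}\big((K(T)+j)\ln2\big)$$
is approximable, by Lemma A.6 summed over all letters. By Lemma A.4(c), so is $F(-1)=\prod_j(1-2^j)\ne0$. Every odd prime $q\le n$ divides $1-2^{q-1}$. Take $D=2F(-1)^2$. ∎

### A.5 Computing Long Products

In this section the level is $2$, so small integers may be as large as $2^{\mathrm{poly}(n)}$. Let $D$ be as in Lemma A.7.

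**Lemma A.8** (Products over an interval). If $v$ is an approximable integer, then $D^{T/2}\prod_{t=T/2}^{T-1}v_t$ is approximable.

*Proof.* Let $H(X)=\sum_{t=T/2}^{T-1}v_tX^{2^t}$. Lemma A.5, applied to the signal $v\cdot2^{K(2T)2^n}$, shows that $H(2^{K(T)})$ is approximable for every scale $K$. By Lemma A.4(c), $H$ is evaluable with multiplier $1$. By Lemma A.4(d), $H^{T/2}$ is evaluable with multiplier $D^{T/2}/(T/2)!$.

The small integer $\theta=2^T-2^{T/2}$ has $T/2$ binary ones. Its binary expansion is the only way to write it as a sum of $T/2$ powers of two, since a repeated power could be merged to give a shorter sum. The coefficient of $X^\theta$ in $H^{T/2}$ is therefore $(T/2)!\prod_tv_t$. Apply Lemma A.4(b). ∎

Put $L_s(T)=T^s2^{-s(s+1)/2}$, which is an integer for large $T$. Then $L_0=1$ and $L_{s+1}(T)=(T/2)L_s(T/2)$.

**Lemma A.9** (Polynomially many factors). Fix $s\ge0$ and polynomials $p,q$ with nonnegative integer coefficients. Let $M=2^{p(T)}$ and $R=2^{q(T)}$. Then
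$$F(X)=\prod_{0\le j<L_s(T)}\big(1+X^{R^{2j}}+X^{R^{2j+1}}\big)^M$$
is evaluable.

*Proof.* The degree is $2^{\mathrm{poly}(n)}$ and the coefficients sum to $3^{ML_s(T)}$, so the size bounds hold. We use induction on $s$, for all $p,q$ at once.

For $s=0$, put $x=\lambda\ln2$. Then
$$F(2^\lambda)=\exp\big(M\,\mathsf{sp}(x+\mathsf{sp}((R-1)x))\big)$$
is approximable.

Now let $F$ be the polynomial for $s+1$. Let $F'$ be the polynomial for $s$ with parameters $p(2T)$ and $q(2T)$, and let $\gamma$ be its multiplier. On a prefix of length $t\in[T/2,T-1]$, the polynomial $F'_t$ has $L'=L_s(T/2)$ factors and the same $M,R$ as $F$. For a scale $K$, set
$$\lambda_t=K(T)\,R^{2L'(t-T/2)}.$$
This prefix determines $T$ as twice its own largest power of two. So the $\lambda_t$ are the values of a small integer, and the numbers $v_t=\gamma_tF'_t(2^{\lambda_t})$ are the values of an approximable integer.

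The factors of $F'_t(2^{\lambda_t})$ are exactly those of $F(2^{K(T)})$ whose indices satisfy $(t-T/2)L'\le j<(t-T/2+1)L'$. Hence
$$D^{T/2}\prod_{t=T/2}^{T-1}v_t=\Gamma\,F(2^{K(T)}),\qquad\text{where }\ \Gamma=D^{T/2}\prod_{t=T/2}^{T-1}\gamma_t.$$
By Lemma A.8, both the left side and $\Gamma$ are approximable. Since $\Gamma$ does not depend on $K$, Lemma A.4(c) completes the induction. ∎

**Lemma A.10** (Large primes). For every scale $Q$, some positive approximable integer is divisible by every prime up to $Q$.

*Proof.* Choose $s$ so that $L=L_s(T)$ satisfies $2^L\ge Q$. Apply Lemma A.9 with $M=2^{T^s}\ge2^L$ and $R=2M$. The number
$$\theta=(1+R)\sum_{0\le j<L}(2R^2)^j$$
is a small integer, by Lemma A.4(e). Its base-$R$ digits in places $2j$ and $2j+1$ both equal $2^j$. Since $M<R$, expanding $F$ causes no carries in the exponents. The coefficient of $X^\theta$ is therefore
$$\prod_{0\le j<L}\binom{M}{2^{j+1}}\binom{2^{j+1}}{2^j}>0.$$
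Each prime in $(2^j,2^{j+1}]$ divides $\binom{2^{j+1}}{2^j}$. By Lemma A.4(b), this coefficient times the multiplier of $F$ is the required integer. ∎

## B Our Hardness Result

We use the following case of the VC bound for Pfaffian networks. The functions $\exp$, $\sigma$, and $\mathsf{sp}$ are Pfaffian on $\mathbb R$, since $\sigma'=\sigma(1-\sigma)$ and $\mathsf{sp}'=\sigma$.

**Fact B.1** ([KM97]). Suppose that $F(\theta,a)$ is computed from $\theta\in\mathbb R^d$, a real vector $a$, and real constants by $s$ operations from $\{+,\times,\exp,\sigma,\mathsf{sp}\}$. Then the family of functions $a\mapsto\mathbf 1[F(\theta,a)>0]$, indexed by $\theta$, has VC dimension at most $\mathrm{poly}(d,s)$.

*Proof of Theorem 5.1.* Suppose that a network recognizes $\mathsf{Index}$, and fix a large $\ell$. After reading $x\#$, its hidden states and convolution buffers form a vector $\theta_x\in\mathbb R^d$, with $d$ independent of $\ell$. Its output after an address $a\in\{0,1\}^\ell$ is a function $F(\theta_x,a)$. This function is computed by $O(\ell)$ operations, each of which is either allowed in Fact B.1 or of the form $z\mapsto(\cos z,\sin z)$. As $x$ varies, the signs of $F(\theta_x,\cdot)$ shatter all $2^\ell$ addresses.

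If all eigenvalues are real, no trigonometric operation occurs. Fact B.1 then gives $2^\ell\le\mathrm{poly}(\ell)$, a contradiction.

Suppose instead that no block is expanding. By the proof of Lemma 4.1, all values on the inputs $x\#a$ are bounded by $n^{O(1)}=2^{O(\ell)}$. Near these values each operation is $2^{O(\ell)}$-Lipschitz, so the whole computation amplifies small errors by at most $2^{O(\ell^2)}$.

Replace each pair $(\cos z,\sin z)$ by the real and imaginary parts of $(1+\mathbf iz/2^r)^{2^r}$. This takes $r$ complex squarings, and its error is $O(z^22^{-r})$ when $z^2\le2^r$. For a suitable $r=O(\ell^2)$, the output changes by less than $1$ on every input $x\#a$, so its sign is preserved. The new computation uses $O(\ell^3)$ operations from Fact B.1 and still shatters $2^\ell$ addresses, again a contradiction.

Finally, $\mathsf{Mamba}_0\subseteq\mathsf{TC}^0$ by Lemma 4.1, and $\mathsf{Index}\in\mathsf{AC}^0\subseteq\mathsf{TC}^0$. The inclusion is therefore strict. ∎
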